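# A Short Proof of the Module-wise Convergence Bound for Federated Decoupled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang et al. support their FADE framework with a convergence theorem for one network module that many clients train while its input distribution changes. Their proof takes several pages and imports estimates from two other papers. We give a self-contained proof of less than a page. The setting is that of their proof: smooth nonnegative losses, gradients with bounded second moment, unbiased sampling and aggregation, one common loss for the module, and inputs that converge in total variation. We obtain the same three-term rate with explicit constants, without using their bounded dissimilarity assumption or any ceiling on the learning rate.

## 1 Introduction

Federated Learning (FL) trains a shared model by averaging updates that clients compute on their own data [6]. Decoupled Greedy Learning (DGL) cuts a network into modules and gives each one its own loss [1]. FADE [9] combines the two, so that a small device has to train only one module at a time.

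The main guarantee for this combination is the convergence theorem [9, Theorem 3]. It must control three errors: only some clients participate, local models drift from the global one, and the input features change as earlier modules learn. The proof in [9] squares these errors and bounds the first two in terms of the gradient norm that is being estimated. It then restricts the learning rate so that the resulting terms can be absorbed.

None of this absorption is needed. Although the loss is not convex, its quadratic upper bound is, so Jensen's inequality reduces a round to a single client. That client's drift can be bounded without squaring it. The client gradients then appear only linearly, and their heterogeneity averages out exactly. Table 1 compares the two arguments.

Table 1: Ingredients of the two proofs.

| Task | Proof in [9, Appendix B] | This paper |
|---|---|---|
| Client sampling | Mean–noise splitting; Lemma 5 and Section C.3 of [10] | Jensen's inequality |
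| Local drift | Section C.5 of [10], then absorption | Triangle inequality |
| Moments of the limit | A lemma quoted from [1] | Fatou's lemma |
| Feature shift | Cauchy–Schwarz bound, used in three estimates | The same bound, used once |
| Bounded dissimilarity | Used | Not used |
| Learning rate ceilings | Two | None |

The contributions are as follows.

1. We prove the convergence theorem in the setting of [9, Appendix B], with explicit constants (Theorem 1). The entire proof is in Appendix A.1 and quotes no result from the FL or DGL literature.
2. We extend the argument to a limiting distribution that depends on the whole training run. The rate persists if the expected initial loss is finite and the expected distances to the limit are summable (Theorem 2).
3. We show by example that unbiased aggregation, which [9] uses without listing it, cannot be dropped.

Theorem and equation numbers of [9] refer to its 2022 preprint. Its other two theorems already have short proofs, and we cover them in Appendix B only for completeness.

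## 2 Preliminary

**Decoupled Learning** We fix a module $m$ and suppress its index. It has parameters $\Theta\in\mathbb R^n$ and a loss $l(\xi;\Theta)$, where $\xi=(z_{m-1},y)$ is an input feature with its label. Clients $k=1,\dots,N$ have weights $p_k>0$ that sum to one. In round $t$, the inputs of client $k$ have density $q_k^{(t)}$ with respect to a fixed measure. This density may depend on earlier rounds. With $q^{(t)}=\sum_kp_kq_k^{(t)}$ and a limiting density $q^*$, put

$$L_k^{(t)}(\Theta)=\int l(\xi;\Theta)\,q_k^{(t)},\qquad L(\Theta)=\int l(\xi;\Theta)\,q^*,\qquad \rho_t=\int|q^{(t)}-q^*|. \tag{1}$$

In [9] these are called $L_{m,k}^{(t)}$, $L_m$ and $\rho_{m-1}^{(t)}$.

**Federated Training** In round $t$, client $k$ starts from $\Theta^{(t)}$ and takes $\tau\ge1$ steps with learning rate $\eta_t>0$ and gradient estimates $g_k^0,\dots,g_k^{\tau-1}$. Its displacement after $j$ steps, and the next global model, are

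$$d_k^j=-\eta_t\sum_{i<j}g_k^i,\qquad \Theta^{(t+1)}=\Theta^{(t)}+\sum_ka_kd_k^\tau. \tag{2}$$

The aggregation weights $a_k\ge0$ are random and sum to one. If $\mathbb S$ is the set of clients that train the module in this round, then $a_k=p_k\mathbf 1\{k\in\mathbb S\}/\sum_{i\in\mathbb S}p_i$ gives the recursion analyzed in [9, Appendix B]. For an idle client, $d_k^j$ denotes the run it would have performed. We write $\mathbb E_t$ for expectation given the history before round $t$.

**Standing Conventions** The proof in [9] uses the following conventions, and so do we.

- **(C1)** The loss is nonnegative, and the losses in Eq. 1 may be differentiated under the integral. The quantities $\Theta^{(0)}$, $\eta_t$ and $q^*$ are not random.
- **(C2)** The estimate $g_k^j$ is either the mean of $\nabla l(\xi;\Theta^{(t)}+d_k^j)$ over one or more fresh samples $\xi\sim q_k^{(t)}$, or the exact gradient $\nabla L_k^{(t)}(\Theta^{(t)}+d_k^j)$.
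- **(C3)** Given the history, the weights are independent of the local runs, and $\mathbb E_ta_k=p_k$.

In [9], (C3) enters when the expectation in the term $T_1$ is evaluated, just before Eq. 57. Section 4 shows that the theorem fails without it.

## 3 Convergence of Federated Decoupled Learning

Section 3.1 states the assumptions and the main theorem. Section 3.2 allows the limiting density to be random.

### 3.1 Convergence Analysis

We keep the five assumptions of [9] and their numbering.

**Assumption 1** (Smoothness)**.** *$\nabla L$ is $\mathcal L$-Lipschitz, and every $\nabla L_k^{(t)}$ is $\widetilde{\mathcal L}$-Lipschitz.*

**Assumption 2** (Learning rates)**.** *$\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.*

**Assumption 3** (Second moment)**.** *$\int\|\nabla l(\xi;\Theta)\|^2q_k^{(t)}\le G$ for all $t,k,\Theta$.*

**Assumption 4** (Dissimilarity)**.** *For some $\beta^2\ge1$ and $\kappa^2\ge0$, we have $\sum_kp_k\|\nabla L_k^{(t)}\|^2\le\beta^2\|\sum_kp_k\nabla L_k^{(t)}\|^2+\kappa^2$ for all $t,\Theta$.*

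**Assumption 5** (Convergent inputs)**.** *$\sum_t\rho_t<\infty$.*

The following theorem contains [9, Theorem 3]. Its proof is in Appendix A.1.

**Theorem 1.** *Consider Eq. 2 under (C1)–(C3). Suppose that Assumptions 1 and 3 hold and that $\rho_t\to0$ almost surely. Let $K=G\big(\tau\mathcal L+(\tau-1)\widetilde{\mathcal L}\big)$. Then, for all positive learning rates and all $T\geq 0$,*

$$\sum_{t=0}^T\eta_t\,\mathbb E\|\nabla L(\Theta^{(t)})\|^2\le\frac{2L(\Theta^{(0)})}{\tau}+2G\sum_{t=0}^T\eta_t\,\mathbb E\rho_t+K\sum_{t=0}^T\eta_t^2. \tag{3}$$

*In particular, under Assumptions 1–5,*

$$\inf_{t\le T}\mathbb E\|\nabla L(\Theta^{(t)})\|^2\le\mathcal O\!\left(\frac1{\sum_{t=0}^T\eta_t}\right)+\mathcal O\!\left(\frac{\sum_{t=0}^T\eta_t\,\mathbb E\rho_t}{\sum_{t=0}^T\eta_t}\right)+\mathcal O\!\left(\frac{\sum_{t=0}^T\eta_t^2}{\sum_{t=0}^T\eta_t}\right), \tag{4}$$

*and the right-hand side tends to zero.*

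**Remark 1.** In [9], $\rho_t$ is treated as a deterministic sequence, in which case Eq. 4 is exactly its Eq. 24. Assumption 4 adds nothing to the other hypotheses, since Assumption 3 implies it with $\beta^2=1$ and $\kappa^2=G$.

**Remark 2.** It may happen that no client selects the module in some round. To cover this, allow $\sum_ka_k\le1$ and $\mathbb E_ta_k=sp_k$ for a fixed $s\in(0,1]$. Then Eq. 3 holds with $L(\Theta^{(0)})/s$ in place of $L(\Theta^{(0)})$, as checked after the proof. This applies whenever the $p_k$ are equal and $\mathbb S$ is drawn afresh from a fixed law that is symmetric in the clients, with $s=\Pr(\mathbb S\ne\emptyset)>0$.

### 3.2 Limits That Depend on the Run

Earlier modules are themselves trained at random, so their limiting features may depend on future rounds. The vector $\nabla L(\Theta^{(t)})$ then cannot be taken outside $\mathbb E_t$. This case is not treated in [9] and is not needed for Theorem 1, but it takes only a few more lines (Appendix A.2).

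**Theorem 2.** *Keep the hypotheses of Theorem 1, with nonrandom constants, but let $q^*$ depend on the entire run. If $\mathbb EL(\Theta^{(0)})<\infty$ and $R=\sum_{t\ge0}\mathbb E\rho_t<\infty$, then*

$$\sum_{t=0}^T\eta_t\,\mathbb E\|\nabla L(\Theta^{(t)})\|^2\le\frac{2\,\mathbb EL(\Theta^{(0)})+2GR}{\tau}+4G\sum_{t=0}^T\eta_t\,\mathbb E\rho_t+(K+\tau G)\sum_{t=0}^T\eta_t^2. \tag{5}$$

## 4 An Example on the Role of Aggregation

Take two clients with weights $3/4$ and $1/4$, holding the single samples $\xi=1$ and $\xi=-1$ respectively. Let

$$l(\xi;\theta)=1+\xi\sin\theta,\qquad\tau=1,\qquad\theta^{(0)}=0,\qquad\eta_t=\frac1{2(t+1)}.$$

Then $L(\theta)=1+\frac12\sin\theta$, and Assumptions 1–5 hold with $\rho_t=0$. Suppose that the server picks one client uniformly at random in each round, which violates (C3). Then $\theta^{(t+1)}=\theta^{(t)}\pm\eta_t\cos\theta^{(t)}$ with independent fair signs, so $\mathbb E(\theta^{(t)})^2\le\sum_i\eta_i^2<1/2$. Since $\cos^2\theta\ge1-\theta^2$, we get $\mathbb E|L'(\theta^{(t)})|^2\ge1/8$ for every $t$, and Eq. 4 fails.

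The FADE algorithm also lets overlapping modules with different losses update the same parameter. The recursion in [9, Appendix B] excludes this, and so does Eq. 2. Some such restriction is necessary. If $1\pm\sin\theta$ above are read as the losses of two modules that share $\theta$, each has expected squared gradient at least $1/2$ in every round. A later revision of [9] states a different, layer-wise result for an averaged loss, which we do not address.

## 5 Related Works

**Decoupled Greedy Learning** Belilovsky et al. [1] introduced the distance $\rho_t$ and analyzed one learner taking one step per round. Their final rate involves $\sqrt{\rho_t}$. The moment bound in our Eq. 6 and the Cauchy–Schwarz estimate in our Eq. 9 come from their work, and we reprove both. Using that estimate in squared form, to get a rate linear in $\rho_t$, follows Tang et al. [9]. Han et al. [4] and Mu and Shen [7] study split learning with local losses. The latter give a bound of the same shape as Eq. 4 for a different algorithm, assuming IID data, full participation and convergence of each client's features. We know of no shorter earlier proof of Eq. 4 in the setting of [9].

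**Federated Learning** The displacement bound under bounded second moments is standard; see Stich [8] and Yu et al. [11, Lemma 1]. The nonconvex analysis in [11] has fixed distributions and full participation. It tracks a virtual average of the local models, separates mean from noise, and caps the learning rate. These steps yield a speedup in the number of clients, which Eq. 4 does not assert and which we do not prove. Wang et al. [10] do not assume bounded second moments, so their estimates are more elaborate than Assumption 3 requires. The aggregation bias behind Section 4 is known; see Horváth et al. [5].

**Stochastic Gradient Methods** Telescoping a descent inequality is the usual method for nonconvex SGD [3]. Treating an inner loop as one gradient step with a second-order error is familiar from incremental gradient methods [2]. The individual inequalities below are therefore classical. What we add is an arrangement of them that removes the sampling, dissimilarity and absorption estimates from the proof of this theorem.

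## 6 Conclusions

Under the conventions of its original proof, the convergence theorem of FADE follows from one inequality for the server, one for a client and one for the features. The resulting bound has explicit constants and holds for any positive learning rates. As in [9], it concerns the module's own loss and gives no guarantee for the loss of the whole network.

## A Proofs

### A.1 Proof of Theorem 1

*Proof.* Since $\rho_t\to0$, a subsequence of $q^{(t)}$ converges to $q^*$ almost everywhere. Assumption 3 and Fatou's lemma give, for every $\Theta$,

$$\int\|\nabla l(\xi;\Theta)\|^2q^*\le G,\qquad\text{and hence}\qquad\|\nabla L(\Theta)\|\le\sqrt G. \tag{6}$$

Fix $t$, and write $u=\nabla L(\Theta^{(t)})$, $v_k=\nabla L_k^{(t)}(\Theta^{(t)})$ and $v=\sum_kp_kv_k$.

**Server.** By smoothness, $L(\Theta^{(t)}+d)-L(\Theta^{(t)})\le Q(d):=\langle u,d\rangle+\frac{\mathcal L}2\|d\|^2$. The function $Q$ is convex, so Jensen's inequality and (C3) give

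$$\mathbb E_tL(\Theta^{(t+1)})-L(\Theta^{(t)})\le\mathbb E_tQ\Big(\sum_ka_kd_k^\tau\Big)\le\sum_kp_k\,\mathbb E_tQ(d_k^\tau). \tag{7}$$

**Client.** By (C2) and Assumption 3, $\mathbb E_t\|g_k^j\|^2\le G$. The triangle inequality in $L^2$ then gives $\mathbb E_t\|d_k^j\|^2\le j^2\eta_t^2G$. Using (C2), smoothness and $\|u\|\le\sqrt G$, we get

$$\mathbb E_t\langle u,g_k^j\rangle=\mathbb E_t\langle u,\nabla L_k^{(t)}(\Theta^{(t)}+d_k^j)\rangle\ge\langle u,v_k\rangle-\sqrt G\,\widetilde{\mathcal L}\,\mathbb E_t\|d_k^j\|\ge\langle u,v_k\rangle-j\eta_t\widetilde{\mathcal L}G.$$

Multiply by $-\eta_t$, sum over $j<\tau$, and add $\frac{\mathcal L}2\mathbb E_t\|d_k^\tau\|^2\le\frac{\mathcal L}2\tau^2\eta_t^2G$. This gives

$$\mathbb E_tQ(d_k^\tau)\le-\tau\eta_t\langle u,v_k\rangle+\frac\tau2K\eta_t^2. \tag{8}$$

**Features.** We have $u-v=\int\nabla l(\xi;\Theta^{(t)})\,(q^*-q^{(t)})$. By Cauchy–Schwarz, Assumption 3 and Eq. 6,

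$$\|u\|^2-2\langle u,v\rangle\le\|u-v\|^2\le\rho_t\int\|\nabla l(\xi;\Theta^{(t)})\|^2(q^*+q^{(t)})\le2G\rho_t. \tag{9}$$

Insert Eq. 8 into Eq. 7, where the $v_k$ average to $v$, and apply Eq. 9:

$$\eta_t\|u\|^2\le\frac2\tau\Big(L(\Theta^{(t)})-\mathbb E_tL(\Theta^{(t+1)})\Big)+2G\eta_t\rho_t+K\eta_t^2.$$

All terms are integrable, because $L$ is Lipschitz and the steps are square integrable. Taking expectations, summing over $t\le T$ and using $L\ge0$ proves Eq. 3.

Division by $\sum_{t\le T}\eta_t$ gives Eq. 4. Its right-hand side tends to zero by Assumption 2, since $0\le\rho_t\le2$ and $\rho_t\to0$ imply $\mathbb E\rho_t\to0$. □

For Remark 2, note that $Q(0)=0$, so Jensen's inequality still applies when $\sum_ka_k\le1$. The only change is a factor $s$ on the right of Eq. 7, which turns $2/\tau$ into $2/(s\tau)$.

### A.2 Proof of Theorem 2

*Proof.* Eqs. 6 and 9 hold along almost every run. Put $\Delta=\Theta^{(t+1)}-\Theta^{(t)}$. By Eq. 9, $\langle u-v,\Delta\rangle\le G\rho_t+\frac12\|\Delta\|^2$, so smoothness gives

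$$L(\Theta^{(t+1)})-L(\Theta^{(t)})\le G\rho_t+\widehat Q(\Delta),\qquad\widehat Q(d):=\langle v,d\rangle+\tfrac{\mathcal L+1}2\|d\|^2.$$

The vector $v$ is determined by the history, and $\|v\|\le\sqrt G$. The second inequality of Eq. 7 and the derivation of Eq. 8 therefore apply with $(v,\mathcal L+1)$ in place of $(u,\mathcal L)$. They give

$$\mathbb E_t\widehat Q(\Delta)\le-\tau\eta_t\|v\|^2+\frac\tau2(K+\tau G)\eta_t^2.$$

Take expectations and sum over $t\le T$. Eq. 5 follows from $L\ge0$ and $\|u\|^2\le2\|v\|^2+2\|u-v\|^2\le2\|v\|^2+4G\rho_t$. □

## B The Other Two Theorems of FADE

These are the arguments of [9, Appendix A] in condensed form. We claim no novelty for them.

**Robustness [9, Theorem 1].** Let the auxiliary loss be $\mu$-strongly convex in the module's output feature, with gradient norm $g$ at the clean feature. Suppose that every admissible input perturbation raises this loss by at most $c$. Then the resulting feature displacement $r$ satisfies $\frac\mu2\|r\|^2-g\|r\|\le c$, so

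$$\|r\|\le\frac g\mu+\sqrt{\frac{2c}\mu+\frac{g^2}{\mu^2}}.$$

If the next module is robust on a ball of at least this radius, its guarantee applies to $r$, and hence to the two modules composed.

**Objective Inconsistency [9, Theorem 2].** Let $h$ be the joint loss minus the auxiliary loss, as a function of the feature $z$. The hypotheses make $h$ smooth with constant $b=\beta_m+\beta_m'>0$. They also give $|h(z+\delta)-h(z)|\le c:=c_m+c_m'$ for $\|\delta\|\le r$, where the radius $r\ge\sqrt{2c/b}$ is understood to be positive. A step of length $\sigma\in(0,r]$ along $\nabla h(z)$ shows that $\|\nabla h(z)\|\le c/\sigma+b\sigma/2$. Take $\sigma=\sqrt{2c/b}$, or let $\sigma\to0$ if $c=0$. By the chain rule, the gradients of the two losses in the module weights $w$ differ by at most $\|\partial z/\partial w\|\sqrt{2cb}$.
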